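# GRADIENT SURROGATES: A SYNCHRONIZATION LOWER BOUND FOR LINEAR AND FINITE-PRECISION MESSAGES IN THE HIGH-DIMENSIONAL NON-CONVEX CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent federated methods correct biased client selection with gradient surrogates: an unselected client adds up its gradients over an epoch and sends the sum at a full synchronization. Such a message can depend on arbitrarily many gradients, so query lower bounds do not limit it. We prove a lower bound in which every client knows its loss completely and computes for free. We assume that a fixed half of the clients, and at least two, speak only at synchronizations. Each of their messages has at most $e^{\sqrt d}$ items, where an item is an arbitrary bit or the exact value of a linear functional of the sender's loss. Fix any heterogeneity level $\delta_2>0$ and any $\nu>0$. For small $\varepsilon$ and dimension $d\ge\varepsilon^{-\nu}$, every randomized method needs $\Omega_\nu(L\Delta/\varepsilon^2)$ synchronizations to find an $\varepsilon$-stationary point. Minibatch SGD matches this bound. In the same range of dimensions, it follows that rounds of up to $e^{\sqrt d}$ arbitrary linear measurements improve on gradient descent by at most a factor depending on $\nu$.

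## 1 INTRODUCTION

In federated learning, a server and $M$ clients train a common model by solving

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{m=1}^M f_m(x),\tag{1}$$

where only client $m$ has access to $f_m$. For non-convex losses, the goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. The server usually talks to a subset of the clients, and a biased subset pulls the model toward the wrong objective.

**Gradient surrogates.** *PPBC* (Bylinkin et al., 2025) removes this bias by keeping unselected clients at work. They accumulate gradients during an epoch and send the result when it ends. We call this full synchronization a *flush*. Anonymous (2026) adds $l$ local steps per iteration and obtains *PP-EFLS*, in which an unselected client sends

$$g_m=\frac{1-\theta}{M}\sum_{h<H}\sum_{i<l}\frac{\eta_m^{h,i}}{q_m}\nabla f_m(x_m^{h,i},\xi_m^{h,i}).\tag{2}$$

Here $H$ is the epoch length, $\theta$ is a momentum parameter and $\eta_m^{h,i}\sim\mathrm{Be}(q_m)$ indicates availability. The local trajectory $x_m^{h,i}$ starts at the $h$-th broadcast model. The guarantee covers every selection rule with weights at most $\alpha/M$. For heterogeneous data it requires $O(\varepsilon^{-4})$ flushes.

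**Number of synchronizations.** Gradient descent needs $O(\varepsilon^{-2})$ flushes and sends one gradient in each. A surrogate summarizes a whole region of the loss, so one might hope to do much better with longer epochs, better paths or another aggregation rule. Non-local information can indeed help. In dimension one, function values, whose differences are integrals of the gradient, reduce the query complexity from polynomial to logarithmic in $1/\varepsilon$ (Chewi et al., 2023).

This work determines how far the number of flushes can be reduced once the dimension is at least an arbitrarily small power of $1/\varepsilon$.

## 2 RELATED WORK

Write $\kappa=L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

**Query Lower Bounds.** Carmon et al. (2020) prove that $\Omega(\kappa)$ local queries are necessary, using a chain of hidden directions in dimension at least of order $\kappa$. Zhou et al. (2025) extend this to rounds of polynomially many point queries in dimension $\widetilde\Omega(\kappa^2)$. Peng et al. (2026) settle finite sums with individually smooth components. These results bound the number of evaluated points, whereas (2) can involve any number of points.

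**Federated Lower Bounds.** The closest federated result is due to Patel et al. (2022). It gives $\Omega(\min\{L\Delta,\delta_2\}/\varepsilon^2)$ rounds with unlimited local steps, in dimension at least of that order. It applies to zero-respecting algorithms, which move only along coordinates that gradients have already revealed. The bandwidth bounds of Tyurin (2026) also concern zero-respecting methods, with a restricted family of compressors. For convex problems, Arjevani & Shamir (2015) treat unrestricted algorithms for one round and impose a structural assumption for several rounds.

**Communication and Linear Information.** Babichenko et al. (2019) bound the number of bits needed to find a local optimum of a sum of two functions on a graph. Arbitrary linear functionals are a classical information model (Traub et al., 1988), but we know of no $\Omega(\kappa)$ bound for stationary points in it.

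Our proof borrows three ideas. The first is pointer chasing (Nisan & Wigderson, 1993) combined with set intersection, as in Assadi et al. (2019). The second is to view a linear measurement of a noisy vector as a Gaussian channel (Price & Woodruff, 2011). The third is to reuse workspace through checkpoints (Bennett, 1989).

## 3 OUR CONTRIBUTION

**Lower Bound without an Oracle.** We prove that $\Omega_J(\kappa)$ flushes are necessary for randomized methods with unlimited local computation, when a fixed half of the clients, and at least two, send only bits and linear functionals at flushes. Here $J\ge1$ is any fixed integer. The dimension must exceed $\kappa^{1/J}$ by a logarithmic factor, and $\delta_2/\varepsilon^2$ must exceed it by a constant factor.

**Optimal Number of Epochs.** For fixed $\delta_2>0$, small $\varepsilon$ and $d\ge\varepsilon^{-\nu}$, the epoch count of *PP-EFLS* can be improved within this model to $\Theta_\nu(L\Delta/\varepsilon^2)$ and no further.

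**Linear Measurements.** We extend the smooth case of the bound of Zhou et al. (2025) from point queries to arbitrary linear functionals. We also reduce its dimension from $\widetilde\Omega(\kappa^2)$ to any fixed positive power of $\kappa$.

## 4 PRELIMINARIES

We use the assumptions of Anonymous (2026).

**Assumption 1** (Smoothness)**.** *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 2** (Initial gap)**.** *The minimum of $f$ is attained, and $f(0)-\min f\le\Delta$.*

**Assumption 3** (Similarity)**.** *For every $x$,*
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2.$$

**Assumption 4** (Noise and availability)**.** *Stochastic gradients are independent and unbiased, with variance at most $\sigma^2$. Each attempt by client $m$ to compute one succeeds independently with probability $q_m\ge q_{\min}$.*

For the lower bound we give the clients exact access to their losses, which can only help them.

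**Definition 1** (Flush method)**.** *Fix a set $\mathcal S$ of silent clients and a message size $n\ge1$. Every client knows its own loss completely. During an epoch, the server and the clients outside $\mathcal S$ communicate without restriction, and everyone hears them.*

*At the end of the epoch, the silent clients simultaneously publish $n$ items each. An item of client $m$ is one of the following:*

- *a bit that depends arbitrarily on everything the client knows;*
- *the exact real number $\mathcal L(f_m)$, for a linear functional $\mathcal L$.*

*The kind of the item and the functional are determined by the random seed, the public history and the earlier items of the same message. After $K$ flushes, the server outputs $\hat x$. All maps are measurable and are defined for all $C^2$ losses.*

Some restriction on real-valued messages is unavoidable, because the digits of one real number can encode an entire continuous function.

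## 5 LOWER BOUND AND THEORETICAL ANALYSIS

**Description.** If $M\ge3$ and $\alpha\ge3$, the guarantee of *PP-EFLS* includes the rule that always selects the same $\lfloor M/2\rfloor$ clients with equal weights. The other clients are then silent. With exact gradients, Definition 1 covers the surrogate (2) in three ways.

- For $l=1$, its coordinates are linear functionals. Thus $n=d$ suffices, for any epoch length.
- For any $l$ and $H$, sending it with $b$ bits per coordinate takes $n=bd$ items. Any other aggregation or compression rule with this output size is also covered.
- In exact arithmetic with $l>1$, the client can publish all its gradients in order, provided $dlH\le n$.

If all clients are silent, a flush is an ordinary communication round with full participation.

**Power of one surrogate.** Take any finite family of losses with distinct gradient fields. Choose points $x_1,\dots,x_H$ so that any two members have different gradients at one of them. The sum $\sum_h w_h\nabla f(x_h)$ separates all members unless $w$ lies in a finite union of proper subspaces. Some vector of positive integers avoids this union. Hence one plain sum of gradients, along a path with repetitions, identifies the loss. No finite family can be hard for flush methods.

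**Analysis.** We perturb the coefficients of the hard losses by a very small Gaussian vector. This turns exact linear measurements into messages that carry little information.

**Lemma 1.** *Let $X$ take finitely many values, and let $t(X)\in\mathbb R^P$ satisfy $\|t(X)\|\le A$. Put $\tilde t=t(X)+Z$, where $Z\sim\mathcal N(0,I_P)$ is independent of $X$. Let $\Pi$ consist of $n'$ items, each either a bit computed from $\tilde t$ and the earlier items, or an affine function of $\tilde t$. Suppose the kind of each item and the affine function are determined by the earlier items. Then*
$$I(X;\Pi)\le n'\log\!\big(2\sqrt{A^2+P+n'}\big)+\tfrac12.$$

Next, two groups of silent clients receive alternate links of a linked list, each link hidden among many decoys. Messages with little information advance only one link per flush (Lemma 2).

The remaining difficulty is to make every approximate stationary point reveal the end of the list. We store a list element in a block of variables whose potential has a valley in the corresponding direction. The valley holds the block only when both groups contribute to it, so decoys create no stationary points (Lemma 3). Larger blocks store checkpoints and let smaller blocks be reused. In this way $1+JB$ blocks encode $B^J$ links (Lemma 5), which keeps both the dimension and the heterogeneity small.

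**Theorem 1.** *There is a universal constant $C$ with the following property. Let $J\ge1$ be an integer, let $|\mathcal S|\ge\max\{2,M/2\}$, and suppose*
$$\kappa=\frac{L\Delta}{\varepsilon^2}\ge C^J,\qquad \delta_2\ge C^J\kappa^{1/J}\varepsilon^2,\qquad d\ge CJ\kappa^{1/J}\log(Mn\kappa).$$
*For every randomized flush method with*
$$K<C^{-J}\,\frac{L\Delta}{\varepsilon^2},$$
*there are losses satisfying Assumptions 1–3 with $\delta_1=0$ for which*
$$\mathbb P\big(\|\nabla f(\hat x)\|>2\varepsilon\big)\ge\tfrac12.$$
*Moreover, every $f_m$ is $L$-smooth, and $\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_2$ for all $m$ and $x$.*

The matching upper bound is the standard minibatch guarantee (Ghadimi & Lan, 2013), stated here with availability.

**Proposition 1.** *Under Assumptions 1–4, minibatch SGD achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ after $\lceil4\kappa\rceil$ flushes of one vector per client. It suffices that each client makes*
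$$l\ge\frac4{q_{\min}}\max\Big\{1+\delta_1,\ \frac{\sigma^2+\delta_2}{\varepsilon^2}\Big\}$$
*gradient attempts per epoch.*

**Corollary 1.** *Fix $L,\Delta,\delta_2,\nu>0$, $\delta_1\ge0$, $M$, and a set $\mathcal S$ as in Theorem 1. Let $\varepsilon$ be sufficiently small, $d\ge\varepsilon^{-\nu}$ and $d\le n\le e^{\sqrt d}$. Under Assumptions 1–3, the smallest $K$ for which a flush method guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ satisfies*
$$c_\nu\frac{L\Delta}{\varepsilon^2}\le K\le\Big\lceil\frac{4L\Delta}{\varepsilon^2}\Big\rceil,$$
*where $c_\nu>0$ depends only on $\nu$.*

**Corollary 2.** *Suppose a randomized algorithm accesses $f$ only in rounds. In each round it chooses $n$ linear functionals, based on the earlier rounds, and receives their exact values. If $\kappa\ge C^J$ and $d\ge CJ\kappa^{1/J}\log(2n\kappa)$, then it needs at least $C^{-J}\kappa$ rounds to guarantee $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ under Assumptions 1 and 2.*

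Corollary 2 covers values, gradients, local averages, linear sketches and signed sums of any number of gradients.

**Scope.** We count flushes and make no claim about the optimal number of samples. The constant $C$ is large and not optimized. The theorem does not cover fixed dimension, $\delta_2=0$, or nonlinear real messages of unlimited precision. In particular, it does not cover (2) when $l>1$, the arithmetic is exact and $lH$ is unbounded.

## 6 CONCLUSION

We determined the order of the number of full synchronizations for heterogeneous clients under a selection rule that leaves half of them silent. In dimension $\varepsilon^{-\nu}$, with linear or finite-precision messages of at most $e^{\sqrt d}$ items, it is $\Theta_\nu(L\Delta/\varepsilon^2)$ for small $\varepsilon$. Work between synchronizations can remove the effects of noise and unavailability. In the worst case, it yields no further saving beyond a constant factor.

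## A AUXILIARY NOTATION AND FACTS

Logarithms are natural, and $O(\cdot)$ hides universal constants. For a block $Y\ne0$ we write $\hat Y=Y/\|Y\|$.

**Names.** For $N\ge2$ and $D=\lceil8\log N\rceil$, there is a set $V$ of $N$ unit vectors in $\mathbb R^D$ with pairwise inner products at most $1/2$. To see this, choose them greedily from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, each choice excludes at most an $e^{-D/8}$ fraction of the cube.

We call the elements of $V$ *names*. Distinct names $u,u'$ are at distance at least $1$. The caps $\{\hat Y:\langle u,\hat Y\rangle>0.9\}$ are disjoint, because $\|u+u'\|\le\sqrt3<1.8$.

**Tables.** A table $t$ with $T$ layers consists of pointers $a_{j,u}\in\mathbb R^D$ and markers $\mu_{j,u}\in\mathbb R$, for $1\le j\le T$ and $u\in V$. Let $\|t\|_\infty$ be the largest norm of an entry. The table *follows* a sequence of names $(v_0,\dots,v_T)$ if, for every $j$,
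$$a_{j,v_{j-1}}=v_j,\qquad \|a_{j,u}\|\le1\ \text{ for all }u,\qquad \mu_{j,v_j}=2,\qquad \mu_{j,u}\in\{0,1\}\ \text{ for }u\ne v_j.$$

**Cutoffs.** Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$, decreases strictly on $[1,2]$ and vanishes on $[2,\infty)$. For $R\ge8$, define
$$\varphi(r)=\int_0^r(1-\chi(s))\,ds,\qquad \varphi_R(r)=\int_0^r(1-\chi(s))\chi(s/R)\,ds,$$
$$\omega(s)=(10s-9)_+^3,\qquad \rho(Y)=\hat Y\int_0^{\|Y\|}\chi(s/4)\,ds,\qquad\rho(0)=0.$$
The map $\rho$ is the identity on the ball of radius $4$. It is $1$-Lipschitz, has norm at most $8$, and has second derivative $O(1)$. On $[-1,1]$ we have $\omega\le1$ and $\omega'=30\,\omega^{2/3}\le30$. Finally, set
$$c=\min\Big\{\frac1{20},\ \frac12\varphi'\Big(1+\frac1{1200}\Big)\Big\}>0,\qquad \tau=\frac c{50}.$$

**Information.** We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and three standard facts.

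- **(F1)** $I(X;\Pi)\le\mathbb E\log\frac{p(\Pi\mid X)}{p_0(\Pi)}$ for every probability density $p_0$.
- **(F2)** If $X_1,\dots,X_r$ are independent, then $\sum_iI(X_i;\Pi)\le I(X_1,\dots,X_r;\Pi)$.
- **(F3)** If two inputs are independent, conditioning on a function of one of them preserves independence and leaves the law of the other unchanged. This applies successively to the messages of a protocol.

## B LEMMAS

The first two proofs concern information. The last three construct the objective.

*Proof of Lemma 1.* Revealing more can only increase the information. We may therefore assume that there are $n'$ steps, each revealing a bit $b_i$ and then a number $y_i=\langle e_i,\tilde t\rangle$.

Append $n'$ independent standard Gaussian coordinates to $\tilde t$. By Gram–Schmidt, we may assume that the adaptively chosen vectors $e_i$ are orthonormal. Whenever a requested vector lies in the span of the earlier ones, we use a fresh appended coordinate instead.

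Fix $b\in\{0,1\}^{n'}$ and run the procedure with its bits forced to equal $b$. Given $X$ and the earlier numbers, $y_i$ is Gaussian with variance one. So the density of $y$ in this run is at most $(2\pi)^{-n'/2}$. The true run agrees with this run whenever its bits equal $b$. Hence
$$p(b,y\mid X)\le(2\pi)^{-n'/2}.$$

By orthonormality, $\mathbb E\|y\|^2\le s^2:=A^2+P+n'$. Apply (F1) with uniform bits and $y\sim\mathcal N(0,s^2I)$. This gives
$$I(X;\Pi)\le n'\log2+n'\log s+\frac{\mathbb E\|y\|^2}{2s^2}\le n'\log(2s)+\frac12.\qquad\square$$

**The list problem.** Fix $v_0\in V$ and an integer $\Lambda\ge1$. The secret $\zeta$ consists of independent uniform names $v_1,\dots,v_{T+1}$ and independent uniform positions $i_1,\dots,i_{T+1}\in\{1,\dots,\Lambda\}$.

For $1\le j\le T+1$, the list $X_j$ contains $\Lambda$ independent uniform records from $V^2$. To *plant* list $j$ means to overwrite $X_{j,i_j}$ with $(v_{j-1},v_j)$. Let $\mathbb P$ be the law under which every list is planted.

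Player 1 holds the odd lists and player 2 holds the even lists. Each also holds independent private noise. In each round they send simultaneous messages, and $\Pi_k$ denotes the transcript after $k$ rounds.

**Lemma 2.** *Suppose $K<T$, and $I(X;\Pi_K)\le I_0$ for every distribution of the lists $X$. Then every guess $\hat v=\hat v(\Pi_K)$ satisfies*
$$\mathbb P(\hat v=v_T)\le\frac4N+6K\sqrt{\frac{I_0}\Lambda}.$$

*Proof.* Let $\mathbb P_0$ be the law with no list planted. Under $\mathbb P_0$, the secret and the two inputs are independent. Planting list $j$ multiplies the density by
$$N^2\,\mathbf 1\{X_{j,i_j}=(v_{j-1},v_j)\}.$$
Take the product of these factors over the lists $j\le a$ of player $s$. Let $w_k^s(a)$ be its $\mathbb P_0$-conditional expectation given $(\zeta,\Pi_k)$.

Write $\bar s$ for the other player, and let $\Pi_k^s$ consist of $\Pi_{k-1}$ and the $k$-th message of $s$. By (F3), $w_k^s(a)$ is a function of $(\zeta,\Pi_k^s)$. Suppose the lists of $s$ are planted up to index $a$, and those of $\bar s$ up to index $a'$. Again by (F3), the densities with respect to $\mathbb P_0$ are
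$$w_k^s(a)\,w_k^{\bar s}(a')\ \text{ for }(\zeta,\Pi_k),\qquad w_k^s(a)\,w_{k-1}^{\bar s}(a')\ \text{ for }(\zeta,\Pi_k^s).\tag{3}$$

Define the bad events
$$\mathcal B_k^s=\{w_k^s(T+1)>2w_k^s(k)\}.$$
Since $w_0^s\equiv1$, the events $\mathcal B_0^s$ are empty.

Fix $s$ and $k\ge1$. Let $\mathbb Q$ be the law with $(a,a')=(T+1,k-1)$, and let $\mathbb Q'$ be the law with $(a,a')=(k,k-1)$. By (3),
$$\mathbb P(\mathcal B_k^s\setminus\mathcal B_{k-1}^{\bar s})\le2\,\mathbb Q(\mathcal B_k^s),\qquad \mathbb Q(\mathcal B_k^s)\ge2\,\mathbb Q'(\mathcal B_k^s).$$
Consequently,
$$\mathbb P(\mathcal B_k^s\setminus\mathcal B_{k-1}^{\bar s})\le4\,\mathrm{TV}(\mathbb Q,\mathbb Q'),\tag{4}$$
where the distance is between the laws of $(\zeta,\Pi_K)$.

Let $\mathcal J$ index the lists $j>k$ of player $s$. Any other list planted under $\mathbb Q$ has index at most $j-2$ for every $j\in\mathcal J$. Thus the pairs $(v_{j-1},v_j)$, $j\in\mathcal J$, consist of independent uniform variables that no other planted list uses. Split $\zeta$ into these pairs, the positions $i_{\mathcal J}$, and the remainder $\zeta'$.

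The joint law of $\zeta'$, $i_{\mathcal J}$ and the inputs is the same under $\mathbb Q$ and $\mathbb Q'$. In this law, the lists in $\mathcal J$ are uniform and independent of $\zeta'$, and $i_{\mathcal J}$ is independent of $\zeta'$ and the inputs. Under $\mathbb Q$, the pairs equal the records $X_{j,i_j}$. Under $\mathbb Q'$, they are drawn independently. Therefore
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')=I\big((X_{j,i_j})_{j\in\mathcal J};\Pi_K\mid\zeta',i_{\mathcal J}\big).$$

Fix the positions and consider their $\Lambda$ simultaneous cyclic shifts. These select $\Lambda$ independent tuples of records. By (F2), their informations sum to at most $I(X;\Pi_K\mid\zeta')\le I_0$. Averaging over the positions gives $\mathrm{KL}(\mathbb Q\|\mathbb Q')\le I_0/\Lambda$.

Now consider the first round in which a bad event occurs. By (4) and Pinsker's inequality, the probability of any bad event is at most
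$$8K\sqrt{I_0/(2\Lambda)}\le6K\sqrt{I_0/\Lambda}.$$
Outside $\mathcal B_K^1\cup\mathcal B_K^2$, (3) bounds the density of $(\zeta,\Pi_K)$ by four times its density when only lists $1,\dots,K$ are planted. Under that law, $v_T$ is independent of $\Pi_K$, so the guess succeeds with probability $1/N$. $\square$

The next lemma describes a block that stores one name. Far from the origin, it can rest only in the direction with marker $2$. Near the origin, it cannot rest when pushed in that direction.

**Lemma 3.** *Let $R\ge8$, let $\m\mu_v=2$, and let $\mu_u\in\{0,1\}$ for $u\ne v$. Define*
$$\Phi(Y)=3\varphi(\|Y\|)-2\varphi_R(\|Y\|)\sum_{u\in V}\mu_u\,\omega(\langle u,\hat Y\rangle),\qquad\Phi(0)=0.$$

*(a) If $\|Y\|\ge4$ and $\|\nabla\Phi(Y)\|\le1/2$, then $\|Y\|>R$ and $\|\hat Y-v\|\le1/20$.*

*(b) If $\|Y\|\le4$, then $\|\nabla\Phi(Y)-cv\|\ge c/10$.*

*Proof.* Put $r=\|Y\|$, and let $\vartheta$ be the angle between $Y$ and $v$. At most one term of the sum is nonzero. If it belongs to $u$, the radial and tangential components of $\nabla\Phi$ are
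$$3\varphi'(r)-2\varphi_R'(r)\mu_u\omega\qquad\text{and}\qquad-\frac{2\varphi_R(r)}r\,\mu_u\,\omega'\cdot\big(u-\langle u,\hat Y\rangle\hat Y\big).\tag{5}$$
Here $\omega$ and $\omega'$ are evaluated at $\langle u,\hat Y\rangle$. If no term is nonzero, (5) holds with $\omega=\omega'=0$.

(a) Here $\varphi'(r)=1$, so $2\varphi_R'\mu_u\omega\ge5/2$. This forces $u=v$, $\omega\ge5/8$ and $r<2R$. It follows that $\omega'\ge15$ and
$$\varphi_R(r)\ge\min\{r,R\}-2\ge r/4.$$
The tangential component therefore has norm at least $15\sin\vartheta$, so $\sin\vartheta\le1/30$. Hence $\|\hat Y-v\|\le\sqrt2/30<1/20$ and $\omega>0.96$. If $r\le R$, the radial component would equal $3-4\omega<-1/2$, a contradiction.

(b) For $r\le1$ we have $\nabla\Phi=0$. Let $1<r\le4$, where $\varphi_R=\varphi$.

Suppose first that $\cos\vartheta>0.9$. The tangential components of $\nabla\Phi$ and $-cv$ point the same way, so the norm is at least $c\sin\vartheta$. If $\sin\vartheta<1/10$, then $\omega>3/4$, and the radial component of $\nabla\Phi-cv$ is at most $-0.9c$.

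Suppose next that $\cos\vartheta\le0.9$. Any active marker is at most $1$, so the radial component of $\nabla\Phi$ is at least $\varphi'(r)$. This proves the claim when $\varphi'(r)\ge2c$.

Otherwise $r-1\le1/1200$ by the choice of $c$, and $\varphi(r)\le(r-1)\varphi'(r)\le c/600$. By (5), $\nabla\Phi$ then lies within $c/10$ of the ray $\mathbb R_+\hat Y$. The distance from $cv$ to this ray is at least $c\sqrt{0.19}>0.4c$, which proves the claim. $\square$

To find the first empty block among $Y_1,\dots,Y_B$, we use the weights
$$o(Y)=1-\chi(2\|Y\|/R)^2,\qquad \lambda_b=(1-o(Y_b))\prod_{i<b}o(Y_i).$$
Note that $o(Y)=0$ for $\|Y\|\le R/2$ and $o(Y)=1$ for $\|Y\|\ge R$.

**Lemma 4.** *For every unit direction $w=(w_1,\dots,w_B)$, uniformly in $B$,*
$$\sum_b\lambda_b\le1,\qquad\sum_b|\partial_w\lambda_b|=O(1/R),\qquad\sum_b|\partial_w^2\lambda_b|=O(1/R^2).$$

*Proof.* Write $o_i=o(Y_i)$. Then
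$$|\partial_wo_i|=O\big(\sqrt{1-o_i}\,\|w_i\|/R\big),\qquad|\partial_w^2o_i|=O\big(\|w_i\|^2/R^2\big).$$
Put $\pi_i=\prod_{h<i}o_h$, and for $i<j$ put $\pi_{ij}=\prod_{h<j,\,h\ne i}o_h$. The weights are multilinear in $(o_i)$, and differentiation gives
$$\sum_b\Big|\frac{\partial\lambda_b}{\partial o_i}\Big|\le2\pi_i,\qquad\sum_b\Big|\frac{\partial^2\lambda_b}{\partial o_i\partial o_j}\Big|\le2\pi_{ij}.$$

Consider independent trials with success probabilities $o_i$. The first failure is at $i$ with probability $\lambda_i=(1-o_i)\pi_i$. The first two failures are at $i,j$ with probability $(1-o_i)(1-o_j)\pi_{ij}$. Each family of probabilities sums to at most one. By Cauchy–Schwarz,
$$\sum_i\pi_i\sqrt{1-o_i}\,\|w_i\|\le1,\qquad\sum_{i<j}\pi_{ij}\sqrt{(1-o_i)(1-o_j)}\,\|w_i\|\|w_j\|\le1.$$
The chain rule, together with $\sum_i\pi_i\|w_i\|^2\le1$, gives the result. $\square$

**Definition 2** (Relay)**.** *Fix an integer $B\ge1$. A relay of length $T$ and constant $\Gamma\ge1$ is a family of $C^2$ functions*
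$$F_t(y,x)=G(x)+W_t(y,x),$$
*indexed by tables with $T$ layers, together with a $C^2$ map $\mathrm{out}(x)\in\mathbb R^D$. Here $y\in\mathbb R^D$, and $x$ consists of blocks in $\mathbb R^D$. We require three properties.*

*(R1) The function $G$ is coercive, $G\ge0=G(0)$ and $\|\nabla^2G\|\le\Gamma$. The map $\mathrm{out}$ is $1$-Lipschitz, has norm at most $8$, and has second derivative at most $\Gamma$.*

*(R2) The function $W_t$ is affine in $t$. With $\Gamma_t=(1+\|t\|_\infty)\Gamma$ and derivatives taken in $(y,x)$,*
$$|W_t|\le\Gamma_tT,\qquad\|\nabla W_t\|\le\Gamma_t\sqrt{\min\{B,T\}},\qquad\|\nabla^2W_t\|\le\Gamma_t.$$

*(R3) If $t$ follows $(v_0,\dots,v_T)$, $\|y-v_0\|\le1/20$ and $\|\nabla_xF_t(y,x)\|\le\tau$, then $\|\mathrm{out}(x)-v_T\|\le1/20$.*

**Lemma 5.** *There is a universal $C_0$ such that, for all integers $B,J\ge1$, there is a relay of length $B^J$ with $1+JB$ blocks and constant $C_0^J$.*

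*Proof.* We start with a relay of length one. Take $x\in\mathbb R^D$, $\mathrm{out}=\rho$, and
$$F_t(y,x)=\frac12\|x\|^2-\sum_{u\in V}\chi(4\|y-u\|)\langle a_{1,u},\rho(x)\rangle.$$
At most one term of the sum is active, so (R1) and (R2) hold with a universal constant. In the setting of (R3), the gradient is $x-\nabla\rho(x)^\top v_1$. If its norm is at most $\tau$, then $\|x\|\le1+\tau$. There $\rho$ is the identity, so $\|\mathrm{out}(x)-v_1\|\le\tau$.

It now suffices to turn a relay of length $T$ and constant $\Gamma$ into one of length $BT$ and constant $O(\Gamma)$, using $B$ more blocks.

*Construction.* Denote the old variables by $z$ and the new blocks by $Y_1,\dots,Y_B$. Let $R=A_0\Gamma T$, with a large universal constant $A_0$. Split a table with $BT$ layers into consecutive tables $t^1,\dots,t^B$ with $T$ layers each. Set
$$y_1=y,\qquad y_{b+1}=o(Y_b)\hat Y_b,\qquad U_b=\frac1\tau W_{t^b}(y_b,z)-c\,\langle\mathrm{out}(z),\rho(Y_b)\rangle.$$
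The new relay $F^+_t=G^++W_t^+$ has output $y_{B+1}$, and
$$G^+=\frac1\tau G(z)+3\sum_b\varphi(\|Y_b\|),$$
$$W_t^+=\sum_b\lambda_bU_b-2\sum_b\varphi_R(\|Y_b\|)\sum_u\mu_{bT,u}\,\omega(\langle u,\hat Y_b\rangle).\tag{6}$$

*Properties (R1) and (R2).* The map $Y\mapsto o(Y)\hat Y$ has first derivative $O(1/R)$ and second derivative $O(1/R^2)$. Property (R1) follows for large $A_0$. The function (6) is affine in $t$, and
$$|U_b|=O(\Gamma_tT),\qquad\|\nabla U_b\|=O\big(\Gamma_t\sqrt{\min\{B,T\}}\big),\qquad\|\nabla^2U_b\|=O(\Gamma_t).$$
Since $R\ge T$, Lemma 4 and the product rule give the same three bounds for $\sum_b\lambda_bU_b$.

The second sum in (6) is separable across blocks, with at most one active name per block. The function $\varphi_R$ vanishes on $[0,1]$, satisfies $\varphi_R(r)\le\min\{r,2R\}$, and has first and second derivatives $O(1)$. The first two derivatives of $\hat Y$ are $O(1/\|Y\|)$ and $O(1/\|Y\|^2)$. So the value, gradient and Hessian of this sum are at most $\|t\|_\infty$ times $O(BR)$, $O(\sqrt B)$ and $O(1)$, respectively. This proves (R2) with length $BT$ and constant $O(\Gamma)$.

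*Property (R3).* Assume its hypotheses for the new relay. Let $\Phi_b$ be the function of Lemma 3 with markers $(\mu_{bT,u})_u$. Differentiating gives
$$\nabla_{Y_b}F_t^+=\nabla\Phi_b(Y_b)-c\lambda_b\nabla\rho(Y_b)^\top\mathrm{out}(z)+e_b.\tag{7}$$
The term $e_b$ collects the derivatives through the weights and through $y_{b+1}$. By (R2) and Lemma 4, $\|e_b\|=O(\Gamma T/R)=O(1/A_0)$. We choose $A_0$ so that $\|e_b\|\le\tau$.

If $\|Y_b\|\ge4$, then (7) gives $\|\nabla\Phi_b(Y_b)\|\le2\tau+8c\le1/2$. By Lemma 3(a),
$$o(Y_b)=1,\qquad\|y_{b+1}-v_{bT}\|\le1/20.\tag{8}$$
It remains to show that every new block has norm at least $4$.

Suppose not, and let $b$ be the first index with $\|Y_b\|<4$. Then $\lambda_b=1$, and all other weights vanish. Hence
$$\nabla_zF_t^+=\frac1\tau\nabla_zF_{t^b}(y_b,z)-c\,\nabla\mathrm{out}(z)^\top Y_b.$$
This implies $\|\nabla_zF_{t^b}(y_b,z)\|\le\tau(\tau+4c)\le\tau$. Also, $y_b$ is within $1/20$ of $v_{(b-1)T}$, by (8) or by the hypothesis on $y$. Property (R3) of the old relay therefore gives $\|\mathrm{out}(z)-v_{bT}\|\le1/20$.

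Substituting into (7) and using Lemma 3(b), we obtain
$$\|\nabla_{Y_b}F_t^+\|\ge\frac c{10}-\frac c{20}-\tau>\tau.$$
This is a contradiction. So (8) holds for $b=B$, which is (R3). $\square$

## C LOWER BOUND FOR FLUSH METHODS, NON-CONVEX

*Proof of Theorem 1.* Set
$$C_1=(104C_0/\tau)^2,\qquad B=\lfloor\kappa^{1/J}/C_1\rfloor,\qquad T=B^J,\qquad\Gamma=C_0^J.$$
For $C\ge2C_1$, we have $B\ge1$ and $T\ge\kappa/C^J>K$. Next, set
$$\Xi=\lceil Mn\kappa\rceil,\qquad\Lambda=\Xi^4,\qquad N=\Xi^{12}.$$
Since $\Xi\ge C$, we may assume that $\Xi$ exceeds any required universal constant. Note that $T+1\le\Xi$ and $\Gamma\sqrt B\le\Xi$.

Take the relay of Lemma 5. It uses $(1+JB)\lceil8\log N\rceil\le d$ coordinates when $C$ is large. The losses will ignore the remaining coordinates.

*The random instance.* Draw the planted lists of Lemma 2. Each player $s$ forms a table $t^{(s)}$, starting from zero. A record $(u,u')$ in that player's list $j$ contributes as follows:

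- if $j\le T$, it adds $u'$ to $a_{j,u}$ and adds $1$ to $\mu_{j,u'}$;
- if $j\ge2$, it adds $1$ to $\mu_{j-1,u}$.

Put $\tilde t^{(s)}=t^{(s)}+\Xi^{-10}Z^{(s)}$, where the $Z^{(s)}$ are independent standard Gaussian tables. Together, the two tables have $P=2TN(D+1)\le\Xi^{14}$ real coordinates.

Split $\mathcal S$ into groups $\mathcal S_1,\mathcal S_2$, each of size at least $M/6$. Let $t_m=(M/|\mathcal S_s|)\,\tilde t^{(s)}$ for $m\in\mathcal S_s$, and let $t_m=0$ for $m\notin\mathcal S$. Define
$$f_m(x)=\frac{4\varepsilon\beta}\tau F_{t_m}(v_0,x/\beta),\qquad\beta=\frac{56\,\Gamma\varepsilon}{\tau L}.\tag{9}$$
Since $F_t$ is affine in $t$, the average $f$ is given by (9) with the table $\tilde t=\tilde t^{(1)}+\tilde t^{(2)}$.

Call the instance *good* if all independently drawn names differ from each other and from $v_0$, and $\|(Z^{(1)},Z^{(2)})\|\le\Xi^8$. There are $O(\Xi^5)$ drawn names. By a union bound and Markov's inequality, the instance is good with probability $1-O(\Xi^{-2})$.

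*The assumptions.* On a good instance, $\|t_m\|_\infty\le12$ for all $m$. Properties (R1) and (R2) give $\|\nabla^2F_{t_m}\|\le14\Gamma$, so each $f_m$ is $L$-smooth. The minimum of $f$ is attained, because $G$ is coercive and $W_{\tilde t}$ is bounded. Furthermore,
$$f(0)-\min f\le\frac{4\varepsilon\beta}\tau\cdot26\,\Gamma T\le\frac{C_1^JT\varepsilon^2}L\le\Delta,$$
$$\|\nabla f_m(x)-\nabla f(x)\|^2\le\Big(\frac{4\varepsilon}\tau\cdot26\,\Gamma\sqrt B\Big)^2\le C_1^JB\varepsilon^2\le\delta_2.$$

*Stationary points reveal the list.* On a good instance, the only repeated names are $v_1,\dots,v_T$. Each $v_j$ appears once as a second entry in list $j$ and once as a first entry in list $j+1$. Hence $t=t^{(1)}+t^{(2)}$ follows $(v_0,\dots,v_T)$.

Applying (R2) to the zero table and to tables of norm one, and using affinity, gives
$$\|\nabla F_{\tilde t}-\nabla F_t\|\le3\Gamma\sqrt B\,\|\tilde t-t\|_\infty\le6/\Xi\le\tau/2.$$
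Thus $\|\nabla f(\hat x)\|\le2\varepsilon$ implies $\|\nabla_xF_t(v_0,\hat x/\beta)\|\le\tau$. By (R3), the name $\hat v$ nearest to $\mathrm{out}(\hat x/\beta)$ then equals $v_T$.

*The method cannot find this name.* Fix the random seed. The clients outside $\mathcal S$ have a known loss, so all communication within an epoch is determined by earlier flushes. The method is therefore a $K$-round protocol for the list problem, in which player $s$ simulates the group $\mathcal S_s$.

Its transcript has at most $KMn\le\Xi$ items. By (9), every real item is an affine function of the noisy tables. The pair of noiseless tables always has Euclidean norm at most $3\Lambda(T+1)\le3\Xi^5$.

Rescale the tables by $\Xi^{10}$ and apply Lemma 1 with $A=3\Xi^{15}$. This gives $I_0=O(\Xi\log\Xi)$ for every distribution of the lists. By Lemma 2,
$$\mathbb P(\hat v=v_T)\le\frac4N+6K\sqrt{\frac{I_0}\Lambda}=O\Big(\sqrt{\frac{\log\Xi}\Xi}\Big).$$

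This bound holds for every seed. For large $C$, with probability at least $1/2$ over the instance and the seed, the instance is good and $\|\nabla f(\hat x)\|>2\varepsilon$. By averaging, some fixed good instance has failure probability at least $1/2$ over the seed. $\square$

*Proof of Proposition 1.* Keep the model $x$ fixed during an epoch. Client $m$ reports
$$\frac1l\sum_{i<l}\frac{\eta_m^i}{q_m}\nabla f_m(x,\xi_m^i).$$
This estimate is unbiased, with variance at most $(\sigma^2+\|\nabla f_m(x)\|^2)/(lq_{\min})$. By Jensen's inequality and Assumption 3, the average report $g$ has variance at most
$$\frac{\sigma^2+\delta_2+(1+\delta_1)\|\nabla f(x)\|^2}{lq_{\min}}\le\frac{\varepsilon^2+\|\nabla f(x)\|^2}4.$$
By smoothness,
$$\mathbb Ef(x-g/L)\le f(x)-\frac3{8L}\|\nabla f(x)\|^2+\frac{\varepsilon^2}{8L}.$$
Sum this over $K\ge4\kappa$ epochs and output a uniformly chosen epoch start. Then $\mathbb E\|\nabla f(\hat x)\|^2\le8L\Delta/(3K)+\varepsilon^2/3\le\varepsilon^2$. $\square$

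*Proof of Corollary 1.* Fix an integer $J>\max\{1,4/\nu\}$. As $\varepsilon\to0$, we have $\kappa^{1/J}\varepsilon^2\to0$. Uniformly over $d\ge\varepsilon^{-\nu}$, we also have
$$\kappa^{1/J}\log(Mn\kappa)\le\kappa^{1/J}\big(\sqrt d+\log(M\kappa)\big)=o(d).$$
So Theorem 1 applies, and $\mathbb E\|\nabla f(\hat x)\|^2>\varepsilon^2$ whenever $K<C^{-J}\kappa$. The upper bound follows from Proposition 1 with exact gradients, which is a flush method with $n=d$. $\square$

*Proof of Corollary 2.* Take two silent clients and choose $\delta_2$ as large as Theorem 1 requires. In each round, both clients apply the requested functionals to their own losses, and the server averages the answers. This simulates the algorithm with one flush per round, so Theorem 1 applies. $\square$
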